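\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\title{Debreu's Open Gap Lemma with several thresholds:\\ a characterization for bounded sets\\ and an obstruction for unbounded ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debreu's Open Gap Lemma removes the half-open gaps of a set $S\subseteq\R$ by means of a strictly increasing map. Estevan studied when this can be done while preserving the relation $x+1<y$. We solve the problem for bounded $S$ and an arbitrary set of thresholds, finite or infinite: the gaps can be removed while preserving all the relations $x+t<y$ if and only if one condition on finite chains holds. As a consequence, a continuous total preorder on a finite product of compact spaces has a continuous additive utility as soon as it has an additive utility. No connectedness is needed.

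For unbounded sets and finitely many thresholds, we determine exactly when the chain condition remains sufficient. With two positive thresholds this happens only for the ratios $1/3$, $1/2$ and $2/3$. If three of the finitely many thresholds are rationally independent, the problem is complete analytic, already for countable sets. In that case no Borel or coanalytic condition characterizes the sets whose gaps can be removed.
\end{abstract}

\section{Introduction}\label{s1}

In 1964 Debreu \cite{D64} showed that a continuous total preorder with a utility function also has a continuous one. His proof rests on a statement about sets of real numbers. A \emph{gap} of $S\subseteq\R$ is a maximal non-degenerate interval that misses $S$ and lies between two points of $S$. We call a gap \emph{bad} if it is half-open. A strictly increasing map $g\colon S\to\R$ is continuous for the order topology of $S$ exactly when $g(S)$ has no bad gap (see \cite{BM}).

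\begin{lemma}[\textbf{Open Gap Lemma} \cite{D64}]\label{Ldebreu}
Every $S\subseteq\R$ admits a strictly increasing map $g\colon S\to\R$ for which $g(S)$ has only open gaps.
\end{lemma}

This lemma preserves the order and nothing else, so it cannot be applied to a model in which utility differences carry information. The simplest such model is a semiorder \cite{Luce} with a Scott--Suppes representation $x\prec y\Leftrightarrow u(x)+1<u(y)$ \cite{SS}. The semiorders that have such a representation are known \cite{CI,BP}. As for continuity, Estevan \cite{E1} found necessary conditions in terms of adjoint nets. In \cite{E2} he obtained from them a gap lemma with one threshold for bounded sets, and he stated an extension to unbounded semiorders without a separate proof.

Several thresholds appear as soon as one distinguishes degrees of preference, or levels of the probability of discrimination \cite{Rob}. On finite sets their representation is understood through the work of Cozzens and Roberts \cite{CR} and Doignon \cite{Doi}. We know of no characterization of continuous representability for two or more thresholds. A new difficulty arises there. With one threshold, a change made on a unit interval can be copied periodically. With two incommensurable thresholds, the only increasing maps of the line that commute with both translations are themselves translations.

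\medskip

Throughout, a \emph{threshold set} is a set $T\subseteq\R$ with $0\in T$ and $T\neq\{0\}$. We write $W=T\cup(-T)$. A \emph{$T$-representation} of a family $(\prec_t)_{t\in T}$ of relations on a set $X$ is a function $u\colon X\to\R$ such that
\[
x\prec_t y\iff u(x)+t<u(y)\qquad(x,y\in X,\ t\in T).
\]
Thus $\prec_0$ is the strict part of a total preorder, and $\prec_t$ is a semiorder for $t>0$. Negative thresholds are allowed because $t$ and $-t$ together record the ties $u(x)+t=u(y)$. A \emph{$T$-map} on $S\subseteq\R$ is a function $g\colon S\to\R$ such that
\[
x+t<y\iff g(x)+t<g(y)\qquad(x,y\in S,\ t\in T).
\]
Since $0\in T$, a $T$-map is strictly increasing. The setting of \cite{E2} is $T=\{0,1\}$.

We define a \emph{chain condition} (C), which is necessary for the existence of a continuous $T$-map, and we prove the following results.
\begin{enumerate}[(1)]
\item If $S$ is bounded, then (C) is sufficient for every threshold set $T$ (Theorem~\ref{Tbounded}).
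\item On a finite product of compact spaces, a continuous total preorder with an additive utility has a continuous additive utility (Theorem~\ref{Tadditive}).
\item For finite $T$, condition (C) is sufficient for all sets $S$ if and only if $T$ has an explicit combinatorial property (Theorem~\ref{Tsplit}). For $T=\{0,p,q\}$ with $0<p<q$, the property is $p/q\in\{1/3,1/2,2/3\}$.
\item If $T$ is finite and contains three rationally independent numbers, then the existence of a continuous $T$-map is a complete analytic property of subsets of the countable group generated by $T$ (Theorem~\ref{Twild}). This remains so if the values of the thresholds may be changed.
\end{enumerate}

Result (2) should be compared with the theorems of Debreu \cite{D60} and Wakker \cite{Wak}, which assume connected factors. Wakker showed that an additive utility for a continuous preference is then automatically continuous, under a nontriviality assumption. For disconnected factors the given utility may be discontinuous, and it has to be replaced.

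Several of our tools are borrowed. Reading a threshold representation as a potential on a weighted graph is the standard method on finite sets \cite{Doi}. Passing to limits along pairs of nets one threshold apart is the idea behind the adjoint nets of \cite{E1}. Our separation lemma is a signed, asymmetric form of the Urysohn lemma for continuous Lipschitz functions \cite{Mat,BY}, and we deduce it from Nachbin's theory \cite{Nac,Min}. Result (4) is a reduction from a theorem of Hurewicz. The main new ingredients are Proposition~\ref{Plsc} and the construction in Theorem~\ref{Twild}. No result of \cite{E1,E2} is used in the proofs.

\medskip

\emph{The paper is organized as follows.} Section~\ref{s2} introduces the chain condition. Section~\ref{s3} proves that it is sufficient for bounded sets. Section~\ref{s4} deals with compact spaces and additive utility, and Section~\ref{s5} with unbounded sets.

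\section{A necessary condition for continuous representability}\label{s2}

As in \cite{E2}, we take representability for granted and ask about continuity. Let $u$ be a $T$-representation of a family $(\prec_t)_{t\in T}$ on a topological space $X$, and give $S=u(X)$ the quotient topology $\tau$. The $T$-representations of the family are the functions $g\circ u$ with $g$ a $T$-map on $S$. Such a function is continuous if and only if $g$ is $\tau$-continuous. For this to be possible $\prec_0$ must be \emph{continuous}, that is, it must have open contour sets. Equivalently, $\tau$ must contain the order topology of $S$.

We therefore fix a nonempty set $S\subseteq\R$ and a topology $\tau$ on $S$ that contains the order topology.

\begin{remark}
Suppose that only relations $\prec_t$ with $t>0$ are given. Their common \emph{trace} is defined by $x\precsim_0y$ if $z\prec_tx\Rightarrow z\prec_ty$ and $y\prec_tz\Rightarrow x\prec_tz$, for all $z$ and $t$. Under the compatibility hypothesis of \cite{E2}, points that are indifferent for the trace lie in the same open sets. Then every continuous representation also represents the trace, and the assumption $0\in T$ is no restriction.
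\end{remark}

We first add to $S$ its missing one-sided limits. Introduce a symbol $r^-$ for each real number $r$ that is the Euclidean limit of a strictly increasing sequence in $S$. Introduce $r^+$ in the same way for strictly decreasing sequences. Let $Z$ consist of $S$ and these symbols, ordered first by the underlying real number and then by $r^-<r<r^+$.

A point $s\in S$ \emph{absorbs} $r^-$ if $s=\min(S\cap[r,\infty))$ and $s$ lies in the $\tau$-closure of $S\cap(-\infty,s)$. Absorption of $r^+$ is defined dually. The \emph{completion} $Y$ is the set $Z$ without the absorbed symbols, with its order topology. A point of $Y$ is a \emph{left limit} if it is not the minimum and has no immediate predecessor.

\begin{lemma}\label{LY}
\begin{enumerate}[(a)]
\item The intervals $[x,y]$ of $Y$ are compact, and $S$ is dense in $Y$. The space $Y$ is first countable, locally compact and $\sigma$-compact. It has a maximum (minimum) if $S$ is bounded above (below).
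\item The inclusion $(S,\tau)\to Y$ is continuous.
\item A nondecreasing $\tau$-continuous function on $S$ that is bounded on bounded sets extends continuously to $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a nonempty subset of $Z$ with no maximum, whose underlying real numbers have a finite supremum $r$. Its supremum in $Z$ is $r^-$. So $Z$ is Dedekind complete, and it has a maximum if $S$ is bounded above. An absorbed symbol is an immediate neighbour of the point that absorbs it. Hence $Y$ arises from $Z$ by collapsing intervals of at most three elements, and it has the same two properties.

A left limit $y$ of $Y$ either is a symbol $r^-$ or absorbs one. In both cases, every sequence in $S$ that increases strictly to $r$ converges to $y$. These facts and their duals give (a).

(b) For $y\in Y$, the set $U=\{x\in S:x>y\}$ is open in the order topology of $S$, unless it has a least element $s$ and $S\cap(-\infty,s)$ is nonempty with no maximum. In that case let $r=\sup(S\cap(-\infty,s))$. Then $y=r^-$, so $s$ does not absorb $r^-$, and $U$ is a $\tau$-neighbourhood of $s$. Thus $U$ is $\tau$-open. The sets $\{x\in S:x<y\}$ are treated dually.

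(c) Extend the function to the symbols by its one-sided limits. By $\tau$-continuity, an absorbed symbol receives the same value as the point that absorbs it. Continuity on $Y$ follows from the description of limits in (a).
\end{proof}

\begin{definition}
A \emph{basic step} is a triple $(x,y,w)\in S\times S\times W$ such that
\[
w\in T\ \text{ and }\ y\le x+w,\qquad\text{or}\qquad -w\in T\ \text{ and }\ y<x+w.
\]
A \emph{step} is a triple in the closure of the set of basic steps in $Y\times Y\times\R$. A \emph{chain} from $x$ to $y$ is a finite sequence of steps $(x_{i-1},x_i,w_i)$, $1\le i\le k$, with $x_0=x$ and $x_k=y$. Its \emph{weight} is $w_1+\dots+w_k$.

Let $d(x,y)\in[-\infty,\infty]$ be the infimum of the weights of the chains from $x$ to $y$. The \emph{chain condition} is
\begin{equation}\tag{C}
x+t<y\ \Longrightarrow\ d(x,y)>t\qquad(x,y\in S,\ t\in T).
\end{equation}
\end{definition}

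We shall use three elementary properties of steps.
\begin{enumerate}[(P1)]
\item For $x,y\in S$ and $w\in W$, the triple $(x,y,w)$ is a basic step if $y<x+w$, and only if $y\le x+w$.
\item For $x,y\in Y$ and $w\in W$, at least one of $(x,y,w)$ and $(y,x,-w)$ is a step.
\item If $y\le x$ in $Y$, then $(x,y,0)$ is a step. Hence $d(x,y)$ is nonincreasing in $x$ and nondecreasing in $y$.
\end{enumerate}
Properties (P2) and (P3) are clear on $S$, and they pass to $Y$ by density.

\begin{proposition}\label{Pnec}
If $S$ has a $\tau$-continuous $T$-map, then \textup{(C)} holds.
\end{proposition}

\begin{proof}
A $T$-map $g$ satisfies $g(y)-g(x)\le w$ for every basic step $(x,y,w)$. As $W$ has a positive element, (P1) shows that $g$ is bounded on bounded sets. If $g$ is $\tau$-continuous, it therefore extends continuously to $Y$, and the inequality holds for all steps. So $g(y)-g(x)\le d(x,y)$, which gives (C).
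\end{proof}

For example, let $T=\{0,1\}$ and $S=[0,\frac12)\cup[1,\frac32)\cup(2,3]$, with the order topology. The point $1$ absorbs $(\frac12)^-$. The points $\frac52,\ (\frac32)^-,\ 1,\ 2^+,\ 3$ form a chain with weights $-1,-1,1,1$. Thus $d(\frac52,3)\le0$, and the bad gap $[\frac12,1)$ cannot be removed.

\section{The Open Gap Lemma with several thresholds: bounded sets}\label{s3}

Call $x,y\in Y$ equivalent if $d(x,y)<\infty$ and $d(y,x)<\infty$. The equivalence classes are the \emph{components} of $Y$.

\begin{lemma}\label{Lbasic}
Assume \textup{(C)}, and assume that $S$ is bounded or $T$ is finite.
\begin{enumerate}[(a)]
\item The components are open and closed intervals. No step leads to a higher component.
\item We have $d(x,x)=0$ and $d>-\infty$, and $d$ satisfies the triangle inequality.
\item If $x<y$ and $d(x,y)\le0$, then $[x,y]$ has at most three points.
\item For each $w\in W$, the set $\{(x,y):d(x,y)\le w\}$ is closed.
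\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (P3), components are intervals, and a step that goes upwards stays in its component. Let $y$ be a left limit and let $w\in W$ be positive. Choose $s\in S$ with $s<y$ and $s+w>\sup\{s'\in S:s'<y\}$. By (P1), $(s,y,w)$ is a step, so $[s,y]$ lies in one component. Together with the dual argument, this shows that components are open. Hence they are also closed.

(b) Suppose that a closed chain has negative weight. It lies in one component and contains a step of negative weight. Approximating this step by basic steps gives two points $s<s'$ of $S$ in that component. Going around the closed chain repeatedly gives $d(s,s')=-\infty$, against (C). So $d(x,x)=0$, and $d$ is finite within each component.

Now let $y$ lie in a lower component than $x$. Only finitely many components meet $[y,x]$, and a chain from $x$ to $y$ visits some of them in decreasing order. For such a component $K$, let $x_K$ and $y_K$ be the greatest and least points of $K\cap[y,x]$. The chain enters $K$ at a point $\le x_K$ and leaves it from a point $\ge y_K$. So its part in $K$ has weight at least $d(x_K,y_K)$. A step between components has weight at least $-\operatorname{diam}S$ if $S$ is bounded, and at least $\min W$ if $T$ is finite. Hence $d(x,y)>-\infty$. The triangle inequality follows by concatenating chains.

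(c) Otherwise $(x,y)$ has at least two points. By density it contains two points $s<s'$ of $S$. Then $d(s,s')\le d(x,y)\le0$, against (C).

(d) Let $(x_n,y_n)\to(x,y)$ with $d(x_n,y_n)\le w$. We may assume that $(x,y,w)$ is not a step. Since the set of steps is closed, (P2) shows that $(y_n,x_m,-w)$ is a step for all large $m$ and $n$. For these indices $d(y_n,y_m)\le0$ and $d(x_n,x_m)\le0$. By (c), each of the two sequences eventually takes at most three values. So both are eventually constant, and $d(x,y)\le w$.
\end{proof}

The next proposition is the central point of the proof. Although the set of steps is closed, a limit of longer and longer chains might impose a constraint that no single chain imposes. On a bounded set this does not happen.

\begin{proposition}\label{Plsc}
If $S$ is bounded and \textup{(C)} holds, then $d$ is lower semicontinuous on $Y\times Y$.
\end{proposition}

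\begin{proof}
Here $Y$ is compact. Fix $a\in Y$ and put $f=d(a,\cdot)$. This function is nondecreasing, and $f(a)=0$. By Lemma~\ref{Lbasic} it is finite exactly on an open and closed initial segment $Y_0$, on which it is therefore bounded.

Call $(x,y,w)$ a \emph{move} if it is a step, or if $w=0$ and $d(x,y)\le0$. The set of moves is closed by Lemma~\ref{Lbasic}(d). Every move satisfies $d(x,y)\le w$, and hence
\begin{equation}\label{emove}
f(y)\le f(x)+w.
\end{equation}

We claim that $f$ is continuous from the left. Suppose instead that $y\in Y_0$ is a left limit with $\delta=f(y)-f(y-)>0$, where $f(y-)=\sup_{x<y}f(x)$. Let $J$ be the set of left limits $z\in Y_0$ with $f(z)-f(z-)\ge\delta$. As $f$ is monotone and bounded on $Y_0$, \emph{the set $J$ is finite}. For $z\in J$, let $\zeta(z)$ be the real number $\sup\{s\in S:s<z\}$.

\smallskip
\emph{Part 1. If $z,z'\in J$ and $c=\zeta(z')-\zeta(z)=f(z'-)-f(z-)$, then $c$ is not an accumulation point of $W$.}

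Since $W=-W$ and we may exchange $z$ and $z'$, it is enough to exclude accumulation from the right. Given $w\in W$ with $w>c$, choose $s\in S$ with $s<z$ and $s+w>\zeta(z')$. Then $(s,s',w)$ is a basic step for every $s'\in S$ below $z'$. So $(s,z',w)$ is a step, and $f(z')\le f(z-)+w$. If $w$ could tend to $c$, we would obtain $f(z')\le f(z'-)$, which is false.

\smallskip
\emph{Part 2. The jump propagates backwards along nearly optimal chains.}

Let $y_n$ increase strictly to $y$. Among the chains of moves from $a$ to $y_n$ of weight at most $f(y_n)+1/n$, choose one with the least number $k_n$ of moves. No subchain of two or more moves has weight $0$, since it could be replaced by a single move. Number the chain backwards:
\[
z_n^0=y_n,\qquad z_n^{k_n}=a,\qquad (z_n^{i+1},z_n^i,w_n^i)\ \text{ is a move for }0\le i<k_n.
\]
The numbers $f(z_n^{i+1})+w_n^i-f(z_n^i)$ are nonnegative by \eqref{emove}, and their sum is at most $1/n$.

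Pass to a diagonal subsequence along which $k_n$ is constant or tends to infinity, and along which $z_n^i\to z^i\in Y_0$ and $f(z_n^i)\to\gamma_i$ for each relevant $i$. Then $w_n^i\to w^i=\gamma_i-\gamma_{i+1}$, and $(z^{i+1},z^i,w^i)$ is a move. By \eqref{emove},
\[
f(z^{i+1})-\gamma_{i+1}\ \ge\ f(z^i)-\gamma_i\ \ge\ \dots\ \ge\ f(z^0)-\gamma_0=\delta.
\]
As $f$ is nondecreasing, for each $i$ we must have $z_n^i<z^i$ when $n$ is large. Therefore $z^i\in J$ and $\gamma_i=f(z^i-)$. If $k_n$ were a constant $k$, then $z_n^k=a=z^k$, which is impossible. So $z^i$ is defined for all $i$. Since $J$ is finite, $z^i=z^j$ for some $j\ge i+2$. Then $\gamma_i=\gamma_j$, and so
\begin{equation}\label{ezero}
w^i+\dots+w^{j-1}=0.
\end{equation}

\emph{Part 3. The corresponding subchains eventually have weight exactly $0$.}

We first show that
\begin{equation}\label{ezeta}
\zeta(z^l)-\zeta(z^{l+1})\le w^l\qquad(i\le l<j).
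\end{equation}
Suppose that $(z_n^{l+1},z_n^l,w_n^l)$ is a step for infinitely many $n$, and let $s\in S$ with $s<z^l$. For large such $n$ we have $z_n^{l+1}<z^{l+1}$ and $z_n^l>s$. Both inequalities persist for nearby basic steps, so (P1) gives $w_n^l\ge s-\zeta(z^{l+1})$. This yields \eqref{ezeta}. In the remaining case $w^l=0$ and $d(z^{l+1},z^l)\le0$. Since $z^l$ is a left limit, Lemma~\ref{Lbasic}(c) gives $z^l\le z^{l+1}$, and \eqref{ezeta} holds again.

When summed over $l$, both sides of \eqref{ezeta} give $0$. So each of these inequalities is an equality. By Part~1, no $w^l$ with $i\le l<j$ is an accumulation point of $W$. But $w_n^l$ lies in the closure of $W$ and tends to $w^l$. Hence $w_n^l=w^l$ for large $n$. By \eqref{ezero}, the subchain from $z_n^j$ to $z_n^i$ then has weight $0$ and at least two moves. This contradicts the choice of the chain and proves the claim.

\smallskip
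\emph{Part 4. Joint semicontinuity.}

The triple $(x,y,w)$ is a step for $S$ if and only if $(-y,-x,w)$ is a step for $-S$. Applying the claim to $-S$, we see that each $d(\cdot,b)$ is continuous from the right. Let $d(x,y)>r$. Choose $y'\le y$ such that $\{z:z\ge y'\}$ is a neighbourhood of $y$ and $d(x,y')>r$. Then choose $x'\ge x$ such that $\{z:z\le x'\}$ is a neighbourhood of $x$ and $d(x',y')>r$. By (P3), $d>r$ on the product of these neighbourhoods.
\end{proof}

To produce continuous functions we use the following form of Nachbin's separation theorem \cite[Corollary~2.8 and Theorem~3.6]{Min}. \emph{Let a locally compact $\sigma$-compact space carry a closed preorder. If a closed decreasing set $A$ and a closed increasing set $B$ are disjoint, there is a continuous order-reversing function into $[0,1]$ that equals $1$ on $A$ and $0$ on $B$.}

\begin{lemma}\label{Lsep}
Let $Y$ be a locally compact $\sigma$-compact Hausdorff space. Let $d\colon Y\times Y\to(-\infty,\infty]$ be lower semicontinuous, vanish on the diagonal and satisfy the triangle inequality. If $\rho<d(a,b)$, there is a continuous $f\colon Y\to\R$ such that $f(b)-f(a)\ge\rho$ and $f(y)-f(x)\le d(x,y)$ for all $x,y$.
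\end{lemma}

\begin{proof}
Choose compact sets $K_n\subseteq\operatorname{int}K_{n+1}$ that cover $Y$, with $K_0=\emptyset$ and $a,b\in K_1$. The function $d$ is bounded below on each $K_n\times K_n$. So there is a continuous $M\colon Y\to(0,\infty)$ such that
\begin{equation}\label{eM}
M(p)+\min\{d(p,q),d(q,p)\}\ge n+|\rho|\qquad(p\in K_n\setminus K_{n-1},\ q\in K_n).
\end{equation}
Define
\begin{align*}
\alpha(x)&=\max\Bigl\{\rho-d(x,b),\ \sup_q\bigl(-M(q)-d(x,q)\bigr)\Bigr\},\\
\beta(x)&=\min\Bigl\{d(a,x),\ \inf_p\bigl(M(p)+d(p,x)\bigr)\Bigr\}.
\end{align*}
Taking $p=q=x$ shows that $\alpha\ge-M$ and $\beta\le M$. By \eqref{eM}, when $x$ stays in a compact set, the supremum and the infimum may be taken over a fixed compact set. Hence $\alpha$ is upper semicontinuous, $\beta$ is lower semicontinuous, and both are finite. We have $\alpha<\beta$, by the triangle inequality and the four estimates
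\begin{gather*}
d(a,b)>\rho,\qquad M(p)+d(p,b)\ge\rho+1,\\
M(q)+d(a,q)\ge1,\qquad M(p)+M(q)+d(p,q)\ge1.
\end{gather*}

On $Y\times\R$ consider the closed preorder given by $(x,r)\sqsubseteq(y,s)$ if $r+d(x,y)\le s$. The set $A=\{(x,r):r\le\alpha(x)\}$ is closed and decreasing. The set $B=\{(x,r):r\ge\beta(x)\}$ is closed and increasing, and it misses $A$. Let $F$ be the function given by the separation theorem, and put
\[
f(x)=\int_{\R}\bigl(F(x,r)-\mathbf 1_{\{r<0\}}\bigr)\,dr.
\]
The integrand vanishes for $|r|>M(x)$, so $f$ is continuous. Also $\alpha\le f\le\beta$, so $f(a)\le0$ and $f(b)\ge\rho$. Finally, if $c=d(x,y)$ is finite, then $F(y,r+c)\le F(x,r)$ for all $r$. Integration gives $f(y)-c\le f(x)$.
\end{proof}

\begin{proposition}\label{Psuff}
Assume \textup{(C)}, and assume that $S$ is bounded or $T$ is finite. If $d$ is lower semicontinuous, then $S$ has a $\tau$-continuous $T$-map.
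\end{proposition}

\begin{proof}
We may assume that $S$ has more than one point. Only countably many points of $S$ fail to be two-sided Euclidean limits of $S$. Let $S_0$ be a countable Euclidean-dense subset of $S$ that contains them. For each $x,y\in S_0$, choose a countable cofinal subset of $\{t\in T:x+t<y\}$. We obtain countably many triples $(x_n,y_n,t_n)$ with $x_n+t_n<y_n$. Whenever $x,y\in S$, $t\in T$ and $x+t<y$, there is an $n$ with
\begin{equation}\label{ecount}
x\le x_n,\qquad y_n\le y,\qquad t\le t_n.
\end{equation}

By (C) and Lemmas~\ref{Lbasic} and~\ref{Lsep}, there are continuous functions $f_n$ on $Y$ with $f_n(y_n)-f_n(x_n)>t_n$ and $f_n(y)-f_n(x)\le d(x,y)$ for all $x,y$. Choose $\lambda_n>0$ with sum $1$ such that $g=\sum_n\lambda_nf_n$ converges uniformly on compact sets. The restriction of $g$ to $S$ is $\tau$-continuous by Lemma~\ref{LY}(b).

Let $x,y\in S$ and $t\in T$. If $y\le x+t$, then $(x,y,t)$ is a step, so $g(y)\le g(x)+t$. In particular $g$ is nondecreasing. Next, $(y_n,x_n,-t_n)$ is a step, so $f_m(y_n)-f_m(x_n)\ge t_n$ for every $m$, with strict inequality for $m=n$. Hence $g(y_n)-g(x_n)>t_n$. By \eqref{ecount}, $x+t<y$ implies $g(x)+t<g(y)$.
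\end{proof}

Propositions~\ref{Pnec}, \ref{Plsc} and~\ref{Psuff} together prove our main theorem.

\begin{theorem}[\textbf{The Bounded Theorem}]\label{Tbounded}
Let $T$ be any threshold set. Let $S\subseteq\R$ be nonempty and bounded, and let $\tau$ contain its order topology. Then $S$ has a $\tau$-continuous $T$-map if and only if \textup{(C)} holds.

Consequently, a family $(\prec_t)_{t\in T}$ on a topological space $X$ with a bounded $T$-representation $u$ has a continuous $T$-representation if and only if $\prec_0$ is continuous and $u(X)$, with the quotient topology, satisfies \textup{(C)}.
\end{theorem}

\begin{corollary}[\textbf{Open Gap Lemma with several thresholds}]
Let $T$ be any threshold set, and let $S\subseteq\R$ be nonempty and bounded. The following are equivalent.
\begin{enumerate}[(i)]
\item There is a strictly increasing $g\colon S\to\R$ such that every gap of $g(S)$ is open or closed, and $x+t<y\Leftrightarrow g(x)+t<g(y)$ for all $x,y\in S$ and $t\in T$.
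\item With its order topology, $S$ satisfies \textup{(C)}.
\end{enumerate}
\end{corollary}

\section{Compact spaces and additive utility}\label{s4}

On a compact space the chain condition can be replaced by ordinary continuity assumptions. No separation axiom is needed.

\begin{theorem}\label{Tcompact}
Let $X$ be compact, and let the threshold set $T$ be closed in $\R$. A family $(\prec_t)_{t\in T}$ on $X$ has a continuous $T$-representation if and only if
\begin{enumerate}[(i)]
\item every $\prec_t$ is open in $X\times X$, and
\item it has a $T$-representation $u$ such that, for each $t\in T$, $u(x)+t\le u(y)$ on the closure of $\prec_t$.
\end{enumerate}
If $T=-T$ and (i) holds, then every $T$-representation satisfies the requirement in (ii).
\end{theorem}

\begin{proof}
Necessity is clear. Assume (i) and (ii), and let $S=u(X)$. The map $u\colon X\to Y$ is continuous, and its image is compact and dense. So $Y=S$, and $S$ is bounded. The complement and the closure of each $\prec_t$ are compact, so their images in $Y\times Y$ are closed. By (ii) it follows that, for fixed $w\in W$, every limit $(x,y,w)$ of basic steps of weight $w$ satisfies $y\le x+w$.

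Now let $(x,y,w)$ be the limit of basic steps $(x_n,y_n,w_n)$. Then $w\in W$, because $W$ is closed. If $w_n\le w$ for infinitely many $n$, then $(x_n,y_n,w)$ is a basic step for those $n$, by (P1). Otherwise, for each large $m$, the triple $(x_n,y_n,w_m)$ is a basic step for all large $n$, and so $y\le x+w_m$. In both cases $y\le x+w$. Hence $d(x,y)\ge y-x$, so (C) holds and Theorem~\ref{Tbounded} applies.

For the last assertion, note that $\{(x,y):u(x)+t\le u(y)\}$ is the complement of the open set $\{(x,y):y\prec_{-t}x\}$.
\end{proof}

An \emph{additive utility} for a total preorder $\precsim$ on $X_1\times\dots\times X_n$ is a utility function of the form $u_1(x_1)+\dots+u_n(x_n)$.

\begin{theorem}[\textbf{The Additive Theorem}]\label{Tadditive}
Let $X_1,\dots,X_n$ be nonempty compact spaces, and let $\precsim$ be a continuous total preorder on their product. If $\precsim$ has an additive utility, then it has one in which every $u_i$ is continuous.
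\end{theorem}

\begin{proof}
Let $u_1+\dots+u_n$ be an additive utility. Each $u_i$ represents a continuous total preorder on the compact space $X_i$. Hence $u_i$ attains its bounds, and it is continuous if its range is finite.

Suppose that one of these functions, say $u_1$, is discontinuous at a point $a$. Reversing the preorder if necessary, we find $\delta>0$ and a net $x_j\to a$ with $u_1(x_j)\ge u_1(a)+\delta$. Let $V$ be the range of $v=u_2+\dots+u_n$. If $v(z)<v(z')<v(z)+\delta$, then
\[
(a,z)\prec(a,z')\prec(x_j,z)\qquad\text{for all }j.
\]
This contradicts the continuity of $\precsim$, since $(x_j,z)\to(a,z)$. So distinct points of $V$ are at least $\delta$ apart. As $V$ is bounded, it is finite. Thus $u_2,\dots,u_n$ have finite ranges and are continuous.

If $V$ is a single point, apply Lemma~\ref{Ldebreu} to $u_1(X_1)$. Otherwise let $T=V-V$, and let $(\prec_t)_{t\in T}$ be the family on $X_1$ represented by $u_1$. For $t=v(z)-v(z')$ we have $x\prec_ty\Leftrightarrow(x,z)\prec(y,z')$. The strict part of a continuous total preorder has an open graph, so every $\prec_t$ is open. Since $T$ is finite and $T=-T$, Theorem~\ref{Tcompact} gives a continuous $T$-representation $u_1'$. Then $u_1'+u_2+\dots+u_n$ represents $\precsim$.
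\end{proof}

\begin{remark}
On arbitrary spaces the same reduction works whenever all the $u_i$ are bounded. If $u_1$ is discontinuous, the other functions have finite ranges. When these are not all constant, condition (C) for $T=V-V$ decides whether $u_1$ can be replaced by a continuous function while they are kept.
\end{remark}

\section{Unbounded sets}\label{s5}

In this section $T$ is finite, $\bar w=\max W$, and $G$ is the subgroup of $\R$ generated by $T$. We write $\N=\{0,1,2,\dots\}$. Both constructions below use the following observation.

\begin{lemma}\label{Ltie}
Let $g$ be a $T$-map on $S$ that is continuous for the order topology. Suppose that each of $x,y\in S$ is a Euclidean limit of larger points of $S$. If $y-x\in W$, then $g(y)-y=g(x)-x$.
\end{lemma}

\begin{proof}
By symmetry we may assume that $t=y-x\in T$. Then $g(y)\le g(x)+t<g(y')$ for every $y'\in S$ above $y$. Let $y'$ tend to $y$.
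\end{proof}

\begin{definition}
A \emph{path} is a finite or infinite sequence in $G$ whose consecutive differences lie in $W$. Two paths are \emph{adjacent} if a term of one differs from a term of the other by an element of $W$, possibly $0$. We say that $T$ \emph{splits} if there are two non-adjacent paths that tend to $+\infty$.
\end{definition}

If $G$ is not cyclic, then $T$ splits. Indeed, for positive $q\in W$ the group $G/q\Z$ is then infinite. So there is $\gamma\in G\setminus(W+q\Z)$, and the paths $q\N$ and $\gamma+q\N$ are not adjacent.

\begin{theorem}[\textbf{The Splitting Theorem}]\label{Tsplit}
Let $T$ be a finite threshold set.
\begin{enumerate}[(a)]
\item If $T$ does not split, then every $(S,\tau)$ that satisfies \textup{(C)} has a $\tau$-continuous $T$-map.
\item If $T$ splits, then some set $S$, with its order topology, satisfies \textup{(C)} and has no continuous $T$-map.
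\end{enumerate}
\end{theorem}

\begin{proof}
(a) After scaling, $G=\Z$. Say that a path \emph{crosses} $[m,m']$ if it has a term $\le m$ and a term $\ge m'$. There is an $N$ such that any two paths crossing $[0,N]$ are adjacent. If not, for each $N$ we could trim two non-adjacent crossing paths so that they are injective, start in $(-\bar w,0]$ and are positive afterwards. K\"onig's lemma would then give two infinite non-adjacent paths that are injective and bounded below, and $T$ would split. By translation, the same $N$ works for all the intervals $[m,m+N]$ with $m\in\Z$.

The finite values of $d$ are integers. By Proposition~\ref{Psuff}, it is enough to show that $D=\{(x,y)\in K\times K:d(x,y)\le m\}$ is closed for each compact interval $K\subseteq Y$ and each $m\in\Z$. In this proof a \emph{move} is a triple $(x,y,w)$ with $w\in W$ and $d(x,y)\le w$. Every step is a move, and the set of moves is closed by Lemma~\ref{Lbasic}(d).

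Given $(x,y)\in D$, take a chain of moves from $x$ to $y$ of weight at most $m$, with the least number $k$ of moves. Let $0=s_0,s_1,\dots,s_k$ be the partial sums of its weights. They form a path, and $d(\max K,\min K)\le s_k\le m$. By minimality,
\[
s_j-s_i\notin W\qquad\text{whenever }j\ge i+2.
\]
In particular no value occurs more than twice. Put $\mu=\max\{0,s_k\}$. If $s_l>\mu+N+\bar w$ for some $l$, then $(s_0,\dots,s_{l-1})$ and $(s_{l+1},\dots,s_k)$ are non-adjacent paths crossing $[\mu,\mu+N]$, which is impossible. In the same way $s_l\ge\min\{0,s_k\}-N-\bar w$. Hence $k\le k_0$, where $k_0$ depends only on $K$ and $m$.

Next, if $x$ stays bounded above in $Y$, then so do the points $y$ with $d(x,y)\le\bar w$. This is trivial if $Y$ has a maximum. Otherwise choose $s,s',s''\in S$ with $s$ above all the points $x$, and with $s+\bar w<s'<s''$. If $y\ge s''$, then $d(s',s'')\le-\bar w+d(x,y)\le0$, against (C). Dually, if $y$ stays bounded below, then so do the points $x$ with $d(x,y)\le\bar w$.

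Thus all chains of at most $k_0$ moves with both ends in $K$ lie in one compact interval. So $D$ is a finite union of projections of compact sets, and it is closed.

\smallskip
(b) We identify paths with their sets of terms. We first find a set $\Lambda\subseteq G$ and $\delta>0$ with the following properties:
\begin{itemize}
\item for $\lambda,\lambda'\in\Lambda$ and $w\in W$, the number $|\lambda'-\lambda-w|$ is $0$ or exceeds $4\delta$;
\item $\Lambda$ contains non-adjacent paths $A$ and $B$ that tend to $+\infty$;
\item $\Lambda$ contains finite paths $L_0,L_1,\dots$, each joining $A$ to $B$, with $\min L_n\to\infty$.
\end{itemize}
If $G$ is cyclic, take $\Lambda=G$, and join large terms of $A$ and $B$ by paths whose positive increments come first. Otherwise take $A=q\N$ and $B=\gamma+q\N$ as above, a finite path $L_0$ from $0$ to $\gamma$, and put $L_n=L_0+nq$ and $\Lambda=L_0+q\Z$.

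Let $S$ be the union of the sets
\begin{gather*}
A+[-\delta,2\delta],\qquad B+\bigl([-\delta,0)\cup[\delta,2\delta]\bigr),\\
L_0+[\delta,2\delta],\qquad L_n+[-\delta,-\delta/(n+1)]\quad(n\ge1).
\end{gather*}
This is a locally finite union of intervals. Its bad gaps are the intervals $[b,b+\delta)$ with $b\in B$, and all its other gaps are open. Every symbol is absorbed, so $Y=S$.

Let $(x,y,w)$ be the limit of basic steps $(x_n,y_n,w)$, and suppose that $y>x+w$. In the Euclidean sense $\limsup x_n\le x$, so $\limsup y_n\le x+w<y$. This forces $y=b+\delta$ for some $b\in B$, and $b\le x+w<b+\delta$. Write $x=\lambda+o$ with $\lambda\in\Lambda$ and $o\in[-\delta,2\delta]$. The choice of $\delta$ gives $\lambda+w=b$ and $o\in[0,\delta)$. But such a value of $o$ occurs only for $\lambda\in A$, and $A$ is not adjacent to $B$. So every step satisfies $y\le x+w$, and (C) holds.

Suppose that $g$ is a continuous $T$-map. By Lemma~\ref{Ltie}, for $o<2\delta$ the numbers $\alpha(o)=g(a+o)-a$ and $\beta(o)=g(b+o)-b$, where defined, do not depend on $a\in A$ and $b\in B$. The same lemma, applied along the paths $L_n$, gives $\alpha(o)=\beta(o)$ for $o\in[-\delta,0)$ and for $o=\delta$. By continuity,
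\[
\alpha(0)=\lim_{o\uparrow0}\alpha(o)=\lim_{o\uparrow0}\beta(o)=\beta(\delta)=\alpha(\delta).
\]
This is impossible, since $g$ is strictly increasing.
\end{proof}

The set $\{0,1\}$ does not split, because a path that tends to $+\infty$ then contains every large integer. For two thresholds the answer depends on their ratio.

\begin{corollary}
Let $T=\{0,p,q\}$ with $0<p<q$. Condition \textup{(C)} is sufficient for every $(S,\tau)$ if and only if $p/q\in\{1/3,1/2,2/3\}$.
\end{corollary}

\begin{proof}
For any other ratio, none of $p,2p,3p$ lies in $q\Z$. So $q\N$ and $2p+q\N$ are not adjacent, and $T$ splits.

For the three listed ratios we may take $\{p,q\}\subseteq\{1,2,3\}$. Let $A$ be a path that tends to $+\infty$. If $p=1$, every large integer is within distance $1$ of $A$, so $T$ does not split. Let $\{p,q\}=\{2,3\}$, and let $b$ be a large integer that is not adjacent to $A$. Then $A$ passes $b$ while avoiding $b$, $b\pm2$ and $b\pm3$, so it contains both $b-1$ and $b+1$. Hence $b\pm2$ and $b\pm3$ are all adjacent to $A$, and again $T$ does not split.
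\end{proof}

One might hope to repair (C) by adding further conditions of the same kind. With three independent thresholds this cannot be done.

Identify the subsets of the countable group $G$ with the points of the Cantor space $2^G$. A subset of a Polish space is \emph{complete analytic} if it is analytic and every analytic set is its preimage under some Borel map. Such a set is not coanalytic, and in particular it is not Borel. We use the following theorem of Hurewicz \cite[Section~27.B]{Kec}. \emph{In the space of compact subsets of $[0,1]$, those that contain an irrational number form a complete analytic set.} By an increasing homeomorphism, $[0,1]$ and its rationals may be replaced by any non-degenerate compact interval and any countable dense subset that contains its endpoints.

\begin{theorem}[\textbf{The Impossibility Theorem}]\label{Twild}
Let $T$ be a finite threshold set that contains three rationally independent numbers. The sets $S\subseteq G$ that have a $T$-map continuous for the order topology form a complete analytic subset of $2^G$.

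The same holds if the thresholds may be changed, that is, if we only ask for a continuous strictly increasing $g$ and numbers $t'$ \textup{(}$t\in T$, with $0'=0$\textup{)} such that $x+t<y\Leftrightarrow g(x)+t'<g(y)$.
\end{theorem}

\begin{proof}
Both classes are analytic, since the requirements on $S$, $g$ and the numbers $t'$ involve only countably many inequalities and countable quantifiers. We shall encode a compact set $F$ in a set $S_F\subseteq G$. Closing the bad gaps of $S_F$ will create a surplus of length, which can be placed only at points of $F$.

\smallskip
\emph{Part 1. The bundle.}

Take rationally independent positive numbers $p,q,r\in W$, and let $H=\Z p+\Z q+\Z r$. This group is dense in $\R$. Congruences are modulo $q$, and $\|x\|$ is the distance from $x$ to $q\Z$. Let $k=|W|$, and put $\varphi(v)=v_1p+v_2r$ for $v\in\Z^2$. Then $\|\varphi(v)\|\neq0$ for $v\ne0$. Choose a positive $\delta\in H$ so small that
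\begin{equation}\label{edelta}
\|\varphi(v)-w\|=0\ \text{ or }\ \|\varphi(v)-w\|>20\delta\qquad(|v|_\infty\le2k+1,\ w\in W).
\end{equation}
In particular $q\ge2\|p\|>40\delta$. Let
\[
I=[0,\delta]\cup(2\delta,6\delta],\qquad B=H\cap(q\N+I).
\]
We call $B$ the \emph{bundle}. The \emph{offset} of $nq+o\in B$, with $o\in I$, is $o$. By \eqref{edelta} with $v=0$,
\begin{equation}\label{ebundle}
x\in B,\ \ w\in W,\ \ x-w\equiv o\in[-\delta,7\delta]\quad\Longrightarrow\quad o\text{ is the offset of }x.
\end{equation}

\emph{Part 2. Links.}

Let $\theta,\theta',\rho\in H$, with $\rho>0$ and $[\theta,\theta+\rho]\cup[\theta',\theta'+\rho]\subseteq I$. We construct a set that connects the offsets $\theta$ and $\theta'$ and has no effect on offsets outside these two intervals.

Choose $v^*\in\Z^2$ with $\varphi(v^*)\equiv\theta'-\theta$. Call $v\in\Z^2$ \emph{close} if $\|\theta+\varphi(v)-w\|\le10\delta$ for some $w\in W$. By \eqref{edelta}, two distinct points at $\ell^\infty$-distance at most $2k+1$ cannot be close with the same $w$.

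Tile $\Z^2$ by square blocks of $(k+1)\times(k+1)$ points. Two blocks with a common side contain at most $k$ close points in all. So every block has a row and a column free of close points, and the free rows and columns of a block form a connected set. Moreover, any two blocks with a common side are crossed by a common free row or column. It follows that there is a finite nearest-neighbour walk $P$ from $0$ to $v^*$ whose close points all lie in the block of $0$ or in the block of $v^*$.

A \emph{link of type $(\theta,\theta',\rho)$} is a set
\[
L=H\cap\bigl(nq+\theta+\varphi(P)+[0,\rho]\bigr),
\]
where $n\in\N$ is so large that $L\subseteq(0,\infty)$. It satisfies
\begin{equation}\label{elink}
x\in L,\ \ w\in W,\ \ x-w\equiv o\in[-\delta,7\delta]\quad\Longrightarrow\quad o\in[\theta,\theta+\rho]\cup[\theta',\theta'+\rho].
\end{equation}
To see this, write $x\equiv\theta+\varphi(v)+\sigma$ with $v\in P$ and $0\le\sigma\le\rho\le4\delta$. Then $\theta+\varphi(v)-w\equiv o-\sigma$, so $v$ is close. Suppose that $v$ lies in the block of $0$. Since $\varphi(v)-w\equiv o-\theta-\sigma\in[-7\delta,7\delta]$, condition \eqref{edelta} gives $o=\theta+\sigma$. If $v$ lies in the block of $v^*$, the same argument with $v-v^*$ gives $o=\theta'+\sigma$.

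\smallskip
\emph{Part 3. The sets $S_F$.}

Fix one \emph{special} link, of type $(0,5\delta,\delta)$. Fix also one \emph{ordinary} link of each type $(\theta,\theta',\rho)$ with $\theta<\theta'$ and $[\theta,\theta'+\rho]\subseteq I$, and call $[\theta,\theta'+\rho]$ its \emph{span}. There are countably many links, and we place them at mutual distances greater than $2\bar w$. Let $R=G\cap(-\infty,-2\bar w]$.

For a compact set $F\subseteq[3\delta,4\delta]$, let $S_F$ be the union of $R$, the bundle, the special link, and the ordinary links whose spans miss $F$. The map $F\mapsto S_F\in2^G$ is Borel, because missing a given span is an open condition on $F$.

The set $S_F$ is a locally finite union of dense subsets of intervals. It contains all the finite endpoints of these intervals except the points $nq+2\delta$. By \eqref{elink} with $w=0$, its bad gaps are therefore exactly the intervals $(nq+\delta,nq+2\delta]$, $n\in\N$. So its order topology differs from the Euclidean one only in that $nq+o\to nq+\delta$ as $o\downarrow2\delta$.

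By Hurewicz's theorem, the first assertion follows once we show that $S_F$ has a continuous $T$-map if and only if $F\not\subseteq H$.

\smallskip
\emph{Part 4. If $\xi\in F\setminus H$, then $S_F$ has a continuous $T$-map.}

Let $\psi(o)=o-\delta$ for $o\in(2\delta,\xi)$, and $\psi(o)=o$ elsewhere on $I$. This function is strictly increasing on $I$. Put $g(x)=x-\delta$ if $x$ is a point of the bundle with offset in $(2\delta,\xi)$, or a point of an ordinary link whose span lies in $(2\delta,\xi)$. Put $g(x)=x$ on the rest of the bundle, on the other links in $S_F$, and on $R$.

No span used in $S_F$ contains $\xi$ or $2\delta$. So \eqref{elink} shows that the two prescriptions agree where a link meets the bundle. For the same reason, \eqref{ebundle} and \eqref{elink} give, for $y\in S_F\setminus R$ and $w\in W$,
\begin{equation}\label{epsi}
y-w\equiv o\in[-\delta,7\delta]\quad\Longrightarrow\quad o\in I\setminus\{\xi\}\ \text{ and }\ g(y)-y=\psi(o)-o.
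\end{equation}

Let $x,y\in S_F$ and $w\in W$. We check that $g(y)-g(x)-w$ has the same sign as $y-x-w$. This is clear if $|y-x-w|>\delta$, or if $x$ and $y$ lie both in $R$ or both in one link. In the remaining case neither point lies in $R$, and one of them lies in the bundle. As $W=-W$, we may assume that $x\in B$, with offset $o$. Put $o'=o+(y-x-w)\in[-\delta,7\delta]$. Then $y-w\equiv o'$, and \eqref{epsi} gives
\[
g(y)-g(x)-w=\psi(o')-\psi(o).
\]
This has the sign of $o'-o=y-x-w$. So $g$ is a $T$-map.

By \eqref{epsi} with $w=0$, no point of $S_F\setminus R$ is congruent to $2\delta$ or $\xi$, and $g(x)-x$ is locally constant for the Euclidean topology. Finally, $g(nq+o)\to nq+\delta=g(nq+\delta)$ as $o\downarrow2\delta$. Hence $g$ is continuous for the order topology.

\smallskip
\emph{Part 5. If $F\subseteq H$, then $S_F$ has no continuous $T$-map.}

Suppose that $g$ is one, and put $h(x)=g(x)-x$. By Lemma~\ref{Ltie}, $h(nq+o)=h(o)$ for all $n\in\N$ and all offsets $o\neq\delta,6\delta$. Apply the same lemma to the points $nq+\theta+\varphi(v)$, $v\in P$, of a link in $S_F$. It gives $h(\theta)=h(\theta')$ if the link has type $(\theta,\theta',\rho)$.

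The ordinary links now show that $h$ is constant on $H\cap[0,\delta)$. By continuity, $h(\delta)=h(0)$.

Let $E$ be the set of real numbers in $(2\delta,6\delta)$ that have no neighbourhood $U$ with $h$ constant on $H\cap U$. The ordinary links also show that $E\subseteq F$. So $E$ is compact and countable. If it were nonempty, it would have an isolated point $e$, and $e\in H$. Then $h$ would be constant on each side of $e$ near $e$. By continuity at $e$ it would be constant near $e$, a contradiction. So $E=\emptyset$, and $h$ is constant on $H\cap(2\delta,6\delta)$. By the special link, this constant is $h(5\delta)=h(0)$. But then
\[
\delta+h(0)=g(\delta)=\lim_{o\downarrow2\delta}g(o)=2\delta+h(0),
\]
which is absurd.

\smallskip
\emph{Part 6. Changing the thresholds does not help.}

Let $g$ and the numbers $t'$ be as in the second assertion, for $S=S_F$. The proof of Lemma~\ref{Ltie} gives $g(x+t)-g(x)=t'$ whenever $x$ and $x+t$ lie in $R'=G\cap(-\infty,-2\bar w)$. Write $\gamma\in G$ as a sum of elements of $W$, with the negative terms first. This shows that $\chi(\gamma)=g(x+\gamma)-g(x)$ does not depend on $x$, provided that $x,x+\gamma\in R'$. The map $\chi$ is additive and strictly increasing on $G$, so $\chi(\gamma)=c\gamma$ for some $c>0$. Hence $t'=ct$, and $g/c$ is a continuous $T$-map. So the same reduction proves the second assertion.
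\end{proof}

The construction also shows how far Theorem~\ref{Tadditive} is from holding without compactness.

\begin{corollary}
Let $V=\{0,p,q,r\}$, with $p,q,r$ positive and rationally independent, and let $G=\Z p+\Z q+\Z r$. For $S\subseteq G$, let $\precsim_S$ be the total preorder on $S\times V$ with the additive utility $x+v$. Give $S$ its order topology and $V$ the discrete topology. Among the sets $S$ for which $\precsim_S$ is continuous, no coanalytic subset of $2^G$ singles out those for which $\precsim_S$ has a continuous additive utility.
\end{corollary}

\begin{proof}
Use the sets $S_F$ for $T=V-V$. By \eqref{ebundle} and \eqref{elink}, no number $y-w$ with $y\in S_F$ and $w\in W$ lies in a bad gap of $S_F$. So the sets $\{x\in S_F:x<y-w\}$ and $\{x\in S_F:x>y-w\}$ are open, and $\precsim_{S_F}$ is continuous.

A continuous $T$-map $g$ gives the continuous additive utility $g(x)+v$. Conversely, a continuous additive utility gives a map $g$ and numbers $t'$ as in Part~6. So $\precsim_{S_F}$ has a continuous additive utility if and only if $F\not\subseteq G$, and this is not a coanalytic condition on $F$.
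\end{proof}

\section{Concluding remarks}\label{s6}

For bounded sets, one condition on finite chains decides whether the bad gaps can be removed, whatever the thresholds are. The reason is that a bounded monotone function has only finitely many large jumps. On finite products of compact spaces this extends Debreu's principle, that a representable continuous preference is continuously representable, from ordinal to additive utility.

On an unbounded set a jump can propagate to infinity, and the arithmetic of the thresholds matters. A condition stating that all sequences of points of $S$ have some Borel property defines a coanalytic class. Archimedean axioms and conditions on convergent sequences are of this form. By Theorem~\ref{Twild}, no countable list of such conditions characterizes continuous representability when the finite set $T$ contains three rationally independent numbers.

For finite $T$, we leave one case open. If $T$ splits but spans a rational vector space of dimension at most two, then (C) is not sufficient, and we do not know whether a stronger Borel condition is. The links of Theorem~\ref{Twild} need two independent directions modulo $q$ in order to avoid the bundle, so that construction does not apply.

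\end{document}
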